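\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm, algorithmic, booktabs, hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Alg}{\textsc{Alg}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Adv}{\textsc{Adv}}
\newcommand{\Cut}{\textsc{Cut}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Quadratic Memory Threshold for Smoothed Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{\textit{Keywords ---}} online algorithms, convex body chasing, memory lower bounds, competitive analysis

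\begin{abstract}
We study how much memory is needed for smoothed online convex optimization, where a player picks points in $\R^d$ for $T$ rounds and pays convex hitting costs plus Euclidean movement. The answer is a threshold at about $d^2$ bits. An algorithm that remembers only its last decision is $O(\sqrt T)$-competitive. We prove that, for any fixed $\gamma>0$, keeping $d^{2-\gamma}$ bits is essentially no better. Every such algorithm, even a randomized one with unlimited computation, has competitive ratio $\Omega(\sqrt T)$ on all polynomial horizons, and $T^{1/2-o(1)}$ whenever $\log T\le d^{o(1)}$. In contrast, we give a deterministic algorithm that keeps $d^2\,\mathrm{polylog}(dT)$ bits and is $d\,\mathrm{polylog}(dT)$-competitive. The same threshold governs the robustness of algorithms that use untrusted predictions. As a by-product, finding a point in a convex set to accuracy $\varepsilon\ge e^{-d^{o(1)}}$ with $d^{2-\gamma}$ bits takes $\varepsilon^{-2+o(1)}$ separation queries, so gradient descent is essentially optimal throughout this memory range.
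\end{abstract}

\section{Introduction}

In smoothed online convex optimization, a player sees a convex \emph{hitting cost} $f_t:\R^d\to[0,\infty]$ in each round $t=1,\dots,T$, picks a point $x_t$, and is charged $f_t(x_t)+\|x_t-x_{t-1}\|$. The total charge is compared with that of the best trajectory in hindsight. When each $f_t$ is the indicator of a convex set, this is convex body chasing \cite{FL93}.

Two very different kinds of algorithm are used for this problem. Online Balanced Descent \cite{CGW18} and its relatives retain nothing but the previous decision. Their guarantees depend on the shape of the costs. For costs that grow with slope at least $\alpha$ away from their minimizers, the best reported ratio is $O(\alpha^{-1/2})$ (see \cite{RCMW22,CHW22}). The Steiner point algorithms \cite{AGGT20,Sel20} are $O(d)$-competitive for all convex costs, which is optimal \cite{Chr26}. They are computed from the work function, which encodes the whole past input.

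Rutten, Christianson, Mukherjee and Wierman \cite{RCMW22} identified memory as a real obstacle in this setting. They proved that a memoryless, scale- and rotation-invariant algorithm with a finite worst-case ratio must have ratio $\Omega(\alpha^{-1/2})$ even when it is given perfect predictions. Their theorem separates no memory from some memory. It leaves open \emph{how much} memory is needed to get past the memoryless guarantees. One might expect each additional stored vector to help a little. We show that it does not.\\

\textbf{Main contributions.}
\emph{First}, and most importantly, we prove that polynomially subquadratic memory is essentially useless in the worst case (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). For fixed $\gamma>0$ and $\log T\le d^{o(1)}$, every randomized algorithm with $d^{2-\gamma}$ bits of memory has competitive ratio at least
\[
T^{1/2-o(1)},\qquad\text{and at least }\ \Omega(\sqrt T)\ \text{ if } T\le d^{O(1)}.
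\]
Storing a single point already gives $O(\sqrt T)$. The adversary is oblivious, and its requests are affine subspaces through one common point. For $\alpha$-polyhedral costs the bound becomes $\alpha^{-1/2+o(1)}$, which again matches the memoryless rate. No invariance is assumed.

\emph{Second}, we show that nearly quadratic memory is enough (Theorem~\ref{thm:upper}). Our algorithm, Recursive Cut Aggregation, stores $O(d^2\log^5(dT))$ bits and is $O(d\log^7(dT))$-competitive. The memory required for a ratio polynomial in $d$ is therefore $d^2$, up to factors polylogarithmic in $d$ and $T$.

\emph{Third}, we conclude that algorithms with untrusted predictions face the same threshold (Section~\ref{sec:predictions}). Coming within a factor $1+\delta$ of the predictions takes only two more stored points and two counters. The quadratic cost comes entirely from the worst-case guarantee.

\emph{Fourth}, our lower bound extends to the feasibility problem with a separation oracle (Theorem~\ref{thm:feas}). With $d^{2-\gamma}$ bits, accuracy $\varepsilon\ge e^{-d^{o(1)}}$ takes $\varepsilon^{-2+o(1)}$ queries. The strongest earlier bounds of this kind that we know of are due to Blanchard \cite{Bla24}. Their exponent falls from $2$ to $0$ as the memory grows from $d$ to $d^2$, or to $d^{5/4}$ for randomized algorithms.

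\section{Model Description}

Throughout, $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices, and $a_+=\max\{a,0\}$. The player starts at $x_0=0$. Each $f_t$ is convex, lower semicontinuous, and finite somewhere. We write $\Alg$ for the player's total cost and $\Opt$ for the cost of an optimal trajectory $o_0=0,o_1,o_2,\dots$. A cost is \emph{$\alpha$-polyhedral} if it has a minimizer $v_t$ with $f_t(x)\ge f_t(v_t)+\alpha\|x-v_t\|$ for all $x$.

Together with $f_t$, the player may receive an arbitrary prediction $\tilde x_t\in\R^d$. We write $\Adv$ for the cost of following the predictions. Costs and predictions are fixed in advance.

\subsection{Bounded Memory}

\begin{definition}
An \textbf{$M$-bit algorithm} is a sequence of measurable maps $\psi_t$. Starting from $\sigma_0=0$, it computes
\[
(x_t,\sigma_t)=\psi_t(\sigma_{t-1},f_t,\tilde x_t,\omega),\qquad \sigma_t\in\{0,1\}^M,
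\]
where $\omega$ is a random tape independent of the input.
\end{definition}

The algorithm sees all of the current cost. It may compute without limit inside a round and reread its random tape for free. Anything it wants to know about $x_{t-1}$ must be kept in $\sigma_{t-1}$. This convention is needed because the digits of an exact real vector could encode the entire history.

\subsection{Defining Consistency and Robustness}

A finite state can distinguish only finitely many scales, so we fix a polynomial range of them. For $T\ge2$, call an instance \emph{$T$-bounded} if it has at most $T$ rounds and $\Opt\le T$. The algorithm may depend on $T$.

\begin{definition}
An algorithm is \textbf{$\zeta$-robust} at horizon $T$ if $\E\,\Alg\le\zeta\max\{\Opt,1/T\}$ for all $T$-bounded instances and all predictions. It is \textbf{$(1+\delta)$-consistent} if $\E\,\Alg\le(1+\delta)\max\{\Adv,1/T\}$ on the same inputs.
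\end{definition}

For an algorithm that ignores predictions, robustness is just the competitive ratio. Perfect predictions have $\Adv=\Opt$, so apart from the floor $1/T$ our consistency implies that of \cite{RCMW22}.

\subsection{Warmup: Remembering a Single Point}

Consider the following form of Online Balanced Descent \cite{CGW18}. Store a grid point $\hat x_{t-1}$ within distance $T^{-2}$ of $x_{t-1}$, and choose
\begin{equation}\label{eq:obd}
x_t\in\arg\min_x\ \max\{f_t(x),\|x-\hat x_{t-1}\|\}.
\end{equation}

\begin{lemma}\label{lem:warm}
Rule \eqref{eq:obd} uses $O(d\log(dT))$ bits and is $O(\sqrt T)$-robust at horizon $T$.
\end{lemma}

This follows from the usual Pythagorean argument for projections; see Appendix~\ref{app:warm}. Our question is how much memory it takes to improve on it.

\section{Main Results}

\subsection{An Algorithm with Nearly Quadratic Memory}

A \emph{cut of value $w$ at $x$} is a function $y\mapsto(w+\ip{g}{y-x})_+$ with $\|g\|\le1$. Our algorithm summarizes a stretch of input by one cut, which bounds from below what the optimum paid during that stretch. The next lemma says that about $d$ cuts, collected at suitable points, can be replaced by one. Almost no value is lost, and the slope remains at most $1$.

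\begin{lemma}\label{lem:agg}
Let $0<\eta\le1/4$. There are an integer $4\le n=O(d\eta^{-2}\log(d/\eta))$ and a number $\Gamma=O(\eta^{-2}\sqrt n)$ with the following property. For vectors $g_1,\dots,g_n$ in the unit ball, one can choose points $c_i=c_i(g_1,\dots,g_{i-1})$ and a vector $g=g(g_1,\dots,g_n)$ such that $c_1=0$, $\|c_{i+1}-c_i\|\le10\sqrt n$, $\|g\|\le1$, and for all $y_1,\dots,y_n\in\R^d$,
\begin{equation}\label{eq:agg}
(1-\eta)n+\ip{g}{y_n}\le\sum_{i=1}^n\bigl(1+\ip{g_i}{y_i-c_i}\bigr)_++\Gamma\sum_{i=1}^{n-1}\|y_{i+1}-y_i\|.
\end{equation}
\end{lemma}

Algorithm~\ref{alg:rca}, \emph{Recursive Cut Aggregation} (RCA), applies the lemma at all scales. We describe it for $1$-Lipschitz costs; the general case loses a further factor $2$. Each round comes with one unit of \emph{weight}, which RCA spends at various points. When the round closes, RCA plays the point with the least hitting cost among those visited in that round. Below, $f$ is the current cost, $\lambda$ is its unspent weight, and $\nabla f$ is a subgradient. The operation $\operatorname{trunc}$ rounds each coordinate toward zero, keeping $O(\log(dT))$ binary digits.

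\begin{algorithm}[ht]
\caption{Recursive Cut Aggregation (RCA)}\label{alg:rca}
\begin{algorithmic}[1]
\STATE Set $L=\lceil C\log(dT)\rceil$ for a large absolute constant $C$, $\eta=1/(4L)$, and $w_0=T^{-2}$.
\STATE Open round $1$. For $h=0,1,\dots,L$, run $\Cut(0,2^hw_0)$; this is \emph{phase} $h$.
\STATE \textbf{procedure} $\Cut(x,w)$:
\IF{$w\le w_0$}
  \WHILE{$\lambda f(x)<2w$}
    \STATE spend $\lambda$ at $x$, close the round, and open the next one\label{line:close}
  \ENDWHILE
  \STATE spend $\lambda'=2w/f(x)$ at $x$ and \textbf{return} $\operatorname{trunc}(\lambda'\nabla f(x))$\label{line:base}
\ELSE
  \STATE $u\leftarrow w/((1-2\eta)n)$
  \STATE \textbf{for} $i=1,\dots,n$ \textbf{do} $g_i\leftarrow\Cut(x+u\,c_i(g_1,\dots,g_{i-1}),\,u)$
  \STATE \textbf{return} $\operatorname{trunc}(g(g_1,\dots,g_n))$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
RCA is deterministic, uses $O(d^2\log^5(dT))$ bits, and is $O(d\log^7(dT))$-robust at horizon $T$.
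\end{theorem}

Losing a constant factor at each scale would give a ratio polynomial in $T$. In RCA the only loss that compounds is the factor $1-2\eta$. The player's movement and the coefficient $\Gamma$ both \emph{add} across scales, and each is about $\sqrt d$ per scale. The proofs are in Appendix~\ref{app:upper}. The theorem concerns memory between rounds, and we make no claim about running time.

\subsection{A Lower Bound}

Our main theorem shows that the memory of RCA cannot be reduced by any power of $d$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $P\ge1$ and $b\ge2$ be integers, let $0\le\alpha\le b^{-P}$, and suppose that
\[
d\le M\le\frac{c\,d^2}{P^2b}.
\]
For every $M$-bit algorithm there is an instance with $b^P$ rounds on which
\[
\Opt\le1\qquad\text{and}\qquad\E\,\Alg\ge\left(\frac{cb}{P}\right)^{P/2}.
\]
In this instance, $f_t(x)=\alpha\|x-v_t\|$ on an affine subspace $K_t\ni v_t$ and $f_t=\infty$ elsewhere. All the $K_t$ have a point in common.
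\end{theorem}

The case $\alpha=0$ is convex body chasing. Infinite costs are not essential. The bound holds up to a factor $2$ for $f_t(x)=\alpha\|x-v_t\|+\operatorname{dist}(x,K_t)$, since projecting each decision onto $K_t$ needs no memory and at most doubles the cost.

\begin{corollary}\label{cor:lower}
Fix $\gamma\in(0,1)$, and let $d,T\to\infty$ with $\log T\le d^{o(1)}$.
\begin{enumerate}
\item[(a)] Every $d^{2-\gamma}$-bit algorithm has robustness at least $T^{1/2-o(1)}$ at horizon $T$. If $T\le d^{O(1)}$, the optimal robustness of such algorithms is $\Theta(\sqrt T)$.
\item[(b)] These lower bounds hold for $\alpha$-polyhedral costs with $\alpha=1/T$, where they read $\alpha^{-1/2+o(1)}$ and $\Omega(\alpha^{-1/2})$.
\item[(c)] For each fixed $a>0$, there is a horizon $d^{O(\log\log d)}$ at which robustness $d^a$ requires $\Omega(d^2/\log^3d)$ bits.
\end{enumerate}
\end{corollary}

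The hard instance has $P$ hidden linear systems with a common solution. Each request imposes a few random combinations of the equations of each system. The combinations for system $p+1$ are redrawn $b$ times less often than those for system $p$. This layering follows Blanchard \cite{Bla24}.

Redrawing at level $p+1$ pushes the player in an unforeseen direction, which creates an error in system $p$. Only half of system $p$ is displayed before the next push, so the player cannot remove this error unless it remembers the other half. The error shrinks by only about $\sqrt{Pb}$ per level, while the number of pushes grows by $b$.

The difficulty is that one accurate response reveals only about $d$ bits on system $p$, which the memory can easily hold. We therefore restart the algorithm many times \emph{from the same memory state}, with the same displayed half and with independent pushes. If it succeeds with noticeable probability, its responses span many dimensions, and together they say more about the hidden half than $M$ bits can. This loses no power of $d$ per level, which is why the exponent $1/2$ persists up to nearly quadratic memory. The proof is in Appendix~\ref{app:lower}.

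\subsection{Adding Predictions}\label{sec:predictions}

Theorem~\ref{thm:lower} already covers algorithms with predictions. For the other direction we use the guarantee of Christianson, Shen and Wierman \cite{CSW23}, and observe that it can be obtained with little memory.

\begin{proposition}\label{prop:combine}
Let $0<\delta\le1$. A deterministic algorithm that is $\zeta$-robust at horizon $T$ can be made $(1+\delta)$-consistent and $2^{O(1/\delta)}\zeta$-robust with $O(d\log(d\zeta T)+d/\delta)$ additional bits.
\end{proposition}

Appendix~\ref{app:combine} gives a short proof. For fixed $\delta,\gamma\in(0,1)$ and $T=d^a$ with fixed $a>2$, we obtain the following picture.

\begin{center}
\begin{tabular}{ll}
\toprule
Memory in bits & Best robustness of a $(1+\delta)$-consistent algorithm\\
\midrule
a suitable multiple of $d\log d$ & $\Theta(\sqrt T)$\\
$d^{2-\gamma}$ & $\Theta(\sqrt T)$\\
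a suitable multiple of $d^2\log^5d$ & $O(d\log^7d)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Halfspaces and the Feasibility Problem}

In the feasibility problem with accuracy $\rho$, an unknown convex subset $Q$ of the unit ball contains a ball of radius $\rho$. On a query $x$, an oracle either reports that $x\in Q$ or returns a vector $g$ with $\ip{g}{x'-x}<0$ for all $x'\in Q$. We use the model of \cite{Bla24}. The algorithm keeps $M$ bits between queries, and the oracle is fixed in advance but may depend on the iteration number. Gradient descent needs $O(\rho^{-2})$ queries and stores one point.

\begin{theorem}\label{thm:feas}
Fix $\gamma\in(0,1)$, and let $d,T\to\infty$ with $\log T\le d^{o(1)}$. There is $\rho=T^{-1/2-o(1)}$ such that the following holds. For every randomized $d^{2-\gamma}$-bit algorithm, there is a feasibility instance with accuracy $\rho$ on which the first $T$ queries all miss $Q$ with probability at least $1/2$.
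\end{theorem}

The subspaces in Theorem~\ref{thm:lower} have long descriptions. Theorem~\ref{thm:feas} shows that this is not the source of hardness for deterministic algorithms.

\begin{corollary}\label{cor:half}
For deterministic algorithms, the bound $T^{1/2-o(1)}$ of Corollary~\ref{cor:lower}(a) holds even if every $f_t$ is the indicator of a halfspace.
\end{corollary}

Both statements are proved in Appendix~\ref{app:feas}.

\section{Related Work}

Our results draw on three lines of work.\\

\noindent\textbf{Chasing Convex Bodies and Functions.}
Friedman and Linial \cite{FL93} posed the problem, and Bubeck, Lee, Li and Sellke \cite{BLLS19} obtained the first finite ratio in every dimension. Argue, Gupta, Guruganesh and Tang \cite{AGGT20} and Sellke \cite{Sel20} achieved $O(\min\{d,\sqrt{d\log T}\})$. Christianson \cite{Chr26} proved a lower bound of $\Omega(d)$ for unrestricted horizons. None of these results constrains memory. On the line, Bansal et al.\ \cite{BGKPSS15} showed that memory improves the ratio only from $3$ to $2$. Our proof of Lemma~\ref{lem:agg} uses continuous exponential weights (see \cite{HAK07}) with a Gaussian prior. The idea of using Gaussian weights to limit the movement of a centroid comes from Bubeck et al.\ \cite{BKLLS20}.\\

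\noindent\textbf{Online Algorithms with Untrusted Predictions.}
The memoryless lower bound of Rutten et al.\ \cite{RCMW22} is our starting point. Christianson, Handina and Wierman \cite{CHW22} studied convex function chasing with black-box advice. Christianson, Shen and Wierman \cite{CSW23} obtained $(1+\delta)$-consistency at a robustness cost of $2^{O(1/\delta)}$ for metrical task systems. Lindermayr, Megow and Simon \cite{LMS21} considered memory-constrained algorithms with predictions for the $k$-server problem on the line.\\

\noindent\textbf{Convex Optimization with Limited Memory.}
Woodworth and Srebro \cite{WS19} asked for the trade-off between memory and oracle queries. Marsden, Sharan, Sidford and Valiant \cite{MSSV22} proved the first lower bound. They introduced the principle, which we also use, that many robustly independent vectors near the kernel of a random matrix carry much information about it. Later improvements include \cite{BZJ23a} and \cite{CP23}; the latter also draws such vectors from responses to many inputs.

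Closest to our work is Blanchard \cite{Bla24}, from whom we take the hierarchy of random subspaces with periodically redrawn probes. With $d^{1+\theta}$ bits, his query bounds have exponent about $2(1-\theta)/(1+\theta)$ in the inverse accuracy for deterministic algorithms, and $2(1-4\theta)$ for randomized ones. The reduction in Appendix~\ref{app:feas} needs an exponent above $1$, so these results give chasing lower bounds only below about $d^{4/3}$ bits. On the algorithmic side, Blanchard, Zhang and Jaillet \cite{BZJ23b} pass aggregated cuts up a recursion over blocks of coordinates. Our recursion is over scales.

\section{Concluding Remarks}

We have located the memory threshold of smoothed online convex optimization at about $d^2$ bits, with or without predictions. Polynomially below it, the worst-case ratio is essentially that of an algorithm which stores one point. Just above it, the dependence on the horizon is polylogarithmic. Two questions remain. We do not know whether nearly quadratic memory can attain the ratio $O(\sqrt{d\log T})$ available with unlimited memory; RCA is worse by a factor of about $\sqrt d$. We also do not know the trade-off when $T$ is exponential in a power of $d$.

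\appendix

\section{Proof of Lemma~\ref{lem:warm}}\label{app:warm}

Let $m_t$ be the optimal value in \eqref{eq:obd}. Put $\hat x_0=0$ and
\[
D_t=\|\hat x_t-o_t\|,\qquad \Delta_t=f_t(o_t)+\|o_t-o_{t-1}\|+T^{-2},\qquad W=\sum_t\Delta_t\le\Opt+1/T.
\]
If $m_t\le f_t(o_t)$, then $D_t\le D_{t-1}+\Delta_t$.

Let $I$ be the set of the other rounds, and let $t\in I$. By convexity, each point $x_t+s(o_t-x_t)$ with $0<s\le1$ has hitting cost below $m_t$. It is therefore at distance at least $m_t$ from $\hat x_{t-1}$. Letting $s\to0$ gives $\|x_t-\hat x_{t-1}\|=m_t$ and $\ip{o_t-x_t}{x_t-\hat x_{t-1}}\ge0$. Hence $\|x_t-o_t\|^2\le\|\hat x_{t-1}-o_t\|^2-m_t^2$, and so $D_t^2\le(D_{t-1}+\Delta_t)^2-m_t^2$.

In both cases $D_t\le\sum_{j\le t}\Delta_j$. It follows that
\[
\sum_{t\in I}m_t^2\le\sum_t\bigl((D_{t-1}+\Delta_t)^2-D_t^2\bigr)\le\sum_t(2D_{t-1}\Delta_t+\Delta_t^2)\le W^2 .
\]
By Cauchy--Schwarz, $\Alg\le\sum_t(2m_t+T^{-2})\le2(1+\sqrt T)W$. Finally $\|\hat x_t\|\le2W=O(T)$, which gives the memory bound.\qed

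\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof of the Theorem from Lemma~\ref{lem:agg}}

\emph{Reduction to Lipschitz costs.} We use a filter like that of \cite{ACEPS20,RCMW22}. Run the algorithm on $\bar f_t(x)=\min_p\{f_t(p)+\|p-x\|\}$, which is convex, $1$-Lipschitz, and between $0$ and $f_t$. When it chooses $x_t$, play the minimizing $p_t$. Since
\[
\|p_t-p_{t-1}\|\le\|p_t-x_t\|+\|x_t-x_{t-1}\|+\|x_{t-1}-p_{t-1}\|,
\]
the cost at most doubles, and no memory is added. So assume that each $f_t$ is $1$-Lipschitz.

\emph{The cost of a call.} Since $(1-2\eta)n\ge2$, the recursion has depth at most $L$. Consider a call $\Cut(x,w)$, finished or not. The values of its descendants $j$ levels down sum to at most $(1-2\eta)^{-j}w\le2w$.

Spending weight $\lambda$ at a point $x'$ incurs the \emph{charge} $\lambda f(x')$. The charges from line~\ref{line:base} during the call total at most $4w$.

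A non-base call visits the centers $x+uc_i$ of its children along a closed path of length at most $20\sqrt n$ times the total value of those children. Summing over the levels, the closed path from $x$ through all points visited during the call has length at most $40L\sqrt n\,w$.

Thus every center lies within $R_0=T+40L\sqrt n\,2^Lw_0$ of every $o_t$. Every call has value at least $w_0/n$. We choose the precision of $\operatorname{trunc}$ so that it moves a vector by at most $\eta w_0/(nR_0)$, which takes $O(\log(dT))$ digits. In a call $\Cut(x,w)$, truncation then changes $\ip{g}{o_t-x}$ by at most $\eta w$. It also keeps $g$ in the unit ball.

\emph{What a call certifies.} Suppose that a call $\Cut(x,w)$ of height $j$ starts in round $t_0$, ends in round $t_1$, spends weight $\lambda_t$ in round $t$, and returns $\hat g$. We claim that
\begin{equation}\label{eq:valid}
\bigl(w+\ip{\hat g}{o_{t_1}-x}\bigr)_+\le\sum_t\lambda_tf_t(o_t)+j\Gamma\sum_{t_0<t\le t_1}\|o_t-o_{t-1}\|.
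\end{equation}
The right side is nonnegative, so the positive part can be ignored. For $j=0$, convexity gives $\lambda'f(o_{t_1})\ge2w+\ip{\lambda'\nabla f(x)}{o_{t_1}-x}$, and the spare $w$ covers the truncation.

For $j>0$, let the $i$th child end in round $s_i$. Apply \eqref{eq:agg} to $y_i=(o_{s_i}-x)/u$ and multiply by $u$. Since $(1-\eta)nu\ge(1+\eta)w$, we get
\[
(1+\eta)w+\ip{g}{o_{t_1}-x}\le\sum_{i=1}^n\bigl(u+\ip{g_i}{o_{s_i}-x-uc_i}\bigr)_++\Gamma\sum_{t_0<t\le t_1}\|o_t-o_{t-1}\|.
\]
Now apply \eqref{eq:valid} to each child. The children partition both the spent weight and the interval $(t_0,t_1]$, and the spare $\eta w$ covers the truncation. This proves \eqref{eq:valid}.

\emph{The total cost.} If phase $h$ finishes, then \eqref{eq:valid} with $x=0$ gives $2^hw_0\le(L\Gamma+1)\Opt$. For $C$ large enough, $2^Lw_0>(L\Gamma+1)T$. So phase $L$ never finishes on a $T$-bounded instance. As there are only finitely many calls, every round is eventually closed. Moreover, the values of all started phases sum to at most $2w_0+4(L\Gamma+1)\Opt$.

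The hitting cost in a round is at most the total charge in that round. Line~\ref{line:close} adds less than $2w_0$ per round to the charges. The decisions form a subsequence of the visited points, so their movement is at most the path length bounded above. Therefore
\[
\Alg\le(4+40L\sqrt n)\bigl(2w_0+4(L\Gamma+1)\Opt\bigr)+2Tw_0=O(L^4n)\max\{\Opt,1/T\}.
\]
Since $n=O(dL^3)$, the robustness is $O(dL^7)$.

\emph{Memory.} Between rounds, store the phase number and, for each open call, the vectors returned so far by its children. These determine all centers and values. There are at most $Ln$ such vectors, each of $O(dL)$ bits, for a total of $O(d^2L^5)$.\qed

\subsection{Proof of Lemma~\ref{lem:agg}}

We use three standard facts.
\begin{enumerate}
\item[(F1)] Linear images of log-concave laws are log-concave. A log-concave law on $\R$ with standard deviation $\tau$ has density at most $1/\tau$ \cite{LV07}. If such a variable $a$ has mean zero, it follows that $\E a_+=\frac12\E|a|\ge\frac12\int_0^{\tau/2}(1-2t/\tau)\,dt=\tau/8$.
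\item[(F2)] Reweighting a Gaussian law by a log-concave function does not increase the variance of any linear functional \cite{BL76}.
\item[(F3)] For laws $\mu,\mu'$ and $H\ge0$, Jensen's inequality gives $-\ln\E_\mu e^{-H}\le\E_{\mu'}H+\mathrm{KL}(\mu'\|\mu)$.
\end{enumerate}

Set $\beta=\eta/50$, and let $n$ be the least integer with $n\ge d$ and $d\ln(\sqrt n/\beta^3)\le\beta^2n$. Put $\nu=\beta^2$, $s=\sqrt n/\beta$, and $\Gamma=\sqrt n/\nu$.

\emph{The rule.} Let $\mu_1$ be the law of independent variables $Y_1\sim N(0,s^2I)$ and $\xi_1,\dots,\xi_n\sim N(0,1)$. Define a path by $Y_{i+1}=Y_i+\nu\xi_ig_i$. Given $\mu_i$, let $c_i=\E_{\mu_i}Y_i$, let $\tau_i$ be the standard deviation of $\ip{g_i}{Y_i}$ under $\mu_i$, and set
\[
X_i(y)=\begin{cases}(1+\ip{g_i}{y-c_i})_+&\text{if }\tau_i\le8,\\ (8/\tau_i)\ip{g_i}{y-c_i}_+&\text{if }\tau_i>8.\end{cases}
\]
Let $\mu_{i+1}$ be $\mu_i$ reweighted by $e^{-\beta X_i(Y_i)}$. Each $\mu_i$ is a log-concave reweighting of $\mu_1$, and $c_i$ depends only on $g_1,\dots,g_{i-1}$. By Jensen's inequality in the first case and (F1) in the second,
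\begin{equation}\label{eq:moments}
\E_{\mu_i}X_i(Y_i)\ge1,\qquad\text{while}\qquad\E_{\mu_i}X_i(Y_i)^2\le65.
\end{equation}

\emph{Movement.} The variable $\xi_i$ still has mean zero under $\mu_{i+1}$, so $c_{i+1}=\E_{\mu_{i+1}}Y_i$. For a unit vector $v$, Cauchy--Schwarz, (F2) and \eqref{eq:moments} give
\[
\ip{v}{c_{i+1}-c_i}=\frac{\E_{\mu_i}\bigl[\ip{v}{Y_i-c_i}(e^{-\beta X_i(Y_i)}-1)\bigr]}{\E_{\mu_i}e^{-\beta X_i(Y_i)}}\le\frac{9\beta\sqrt{s^2+n\nu^2}}{1-9\beta}\le10\sqrt n.
\]

\emph{Comparison with a path.} Write $J(y_1,\dots,y_n)$ for the right side of \eqref{eq:agg}. We show that
\begin{equation}\label{eq:primal}
J(y_1,\dots,y_n)+\|y_n\|\ge(1-\eta)n.
\end{equation}
Let $y_{n+1}=y_n$ and $\Delta_i=\|y_{i+1}-y_i\|$. We may assume $\sum_i\Delta_i\le\nu\sqrt n$ and $\|y_n\|\le n$, since otherwise \eqref{eq:primal} is immediate. Then $\|y_1\|\le2n$.

By \eqref{eq:moments}, $\E_{\mu_i}e^{-\beta X_i(Y_i)}\le1-\beta+33\beta^2$. Multiplying over $i$ gives
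\begin{equation}\label{eq:free}
-\ln\E_{\mu_1}\exp\Bigl(-\beta\sum_iX_i(Y_i)\Bigr)\ge\beta(1-33\beta)n.
\end{equation}
Define a law $\mu'$ that steers the path toward $(y_i)$. Under $\mu'$ we take $Y_1\sim N(y_1,\nu^2I)$. Given the past, $\xi_i$ is Gaussian with variance $1$ and mean $-\beta\operatorname{sign}\ip{g_i}{Y_i-y_i}$. By the chain rule,
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mu'\|\mu_1)\le d\ln\frac s\nu+\frac{\|y_1\|^2}{2s^2}+\frac{n\beta^2}2\le\frac72\beta^2n.
\end{equation}

Let $e_i=\E_{\mu'}|\ip{g_i}{Y_i-y_i}|$, $D_i^2=\E_{\mu'}\|Y_i-y_i\|^2$, and $\bar D_i^2=\E_{\mu'}\|Y_{i+1}-y_i\|^2$. Then
\[
D_1^2\le\nu^2n,\qquad\bar D_i^2\le D_i^2-2\nu\beta e_i+2\nu^2,\qquad D_{i+1}\le\bar D_i+\Delta_i.
\]
By induction, $\bar D_i+\Delta_i\le\nu\sqrt{n+2i}+\sum_{j\le i}\Delta_j\le3\nu\sqrt n$. Hence
\[
D_{i+1}^2\le D_i^2-2\nu\beta e_i+2\nu^2+6\nu\sqrt n\,\Delta_i.
\]
Summing gives $2\nu\beta\sum_ie_i\le9\nu^2n$, that is, $\sum_ie_i\le\frac92\beta n$.

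From the definition of $X_i$ we have $\E_{\mu'}X_i(Y_i)\le(1+\ip{g_i}{y_i-c_i})_++e_i$. Combining this with (F3), \eqref{eq:free} and \eqref{eq:kl},
\[
\sum_i\bigl(1+\ip{g_i}{y_i-c_i}\bigr)_+\ge(1-33\beta)n-\tfrac92\beta n-\tfrac72\beta n\ge(1-\eta)n.
\]
This proves \eqref{eq:primal}.

\emph{The aggregated cut.} The function $V(y)=\inf\{J(y_1,\dots,y_n):y_n=y\}$ is finite and convex. By \eqref{eq:primal}, it lies above the concave function $(1-\eta)n-\|y\|$. By the separation theorem, some affine function $a+\ip gy$ lies between the two. The lower inequality forces $a\ge(1-\eta)n$ and $\|g\|\le1$, and the upper one then gives \eqref{eq:agg}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We describe a random instance and state a stronger proposition about it. We deduce the theorem and its corollary, and then prove the proposition.

\subsection{The Hard Distribution}

Set
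\[
r=\Bigl\lfloor\frac d{64Pb}\Bigr\rfloor,\qquad k=16r,\qquad m=2bk,\qquad\Lambda=9\sqrt{d/k},\qquad q=e^{-r/2}.
\]
The hypothesis on $M$ gives $d/(Pb)\ge P/c$. For small enough $c$ we therefore have $r\ge d/(128Pb)\ge P/(128c)$, and
\begin{equation}\label{eq:params}
Pm\le d/2,\qquad M\le rm/2,\qquad\Lambda\le9\sqrt{8Pb},\qquad8Pq\le1/2.
\end{equation}

For $p=1,\dots,P+1$, divide the $b^P$ rounds into consecutive \emph{level-$p$ periods} of $b^{p-1}$ rounds each. Draw the following independently:
\begin{itemize}
\item a point $y^*\sim N(0,I/(16d))$;
\item matrices $A_1,\dots,A_P\in\R^{m\times d}$ with independent $N(0,1/m)$ entries;
\item for each $p\le P$ and each level-$p$ period, a \emph{probe} in $\R^{k\times m}$ with independent $N(0,1/k)$ entries.
\end{itemize}
Let $S_{p,t}$ be the level-$p$ probe of the period containing round $t$. The \emph{data} of round $t$ are the pairs $(S_{p,t}A_p,\ S_{p,t}A_py^*)$ for $p\le P$. They determine the subspace
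\[
K_t=\{x:\ S_{p,t}A_p(x-y^*)=0\text{ for all }p\le P\}.
\]
Let $v_t$ be the projection of $0$ onto $K_t$, let $f_t$ be as in the theorem, and let $\tilde x_t=v_t$. We allow the algorithm to read the data of the current round, which can only help it.

For an $a\times a'$ standard Gaussian matrix with $a\ge a'$, the singular values satisfy $s_{\max}\le\sqrt a+\sqrt{a'}+u$ and $s_{\min}\ge\sqrt a-\sqrt{a'}-u$, each with probability at least $1-e^{-u^2/2}$ \cite{DS01}. So for a given $p$, a given probe $S$, and a fixed subspace $U\subseteq\R^m$ of dimension at most $r$, each of the following fails with probability at most $q$:
\begin{equation}\label{eq:good}
\|y^*\|\le\tfrac12,\qquad\|A_p\|\le3\sqrt{d/m},\qquad\|S\|\le3\sqrt{m/k},\qquad\|Sv\|\ge\tfrac12\|v\|\ \text{ for all }v\in U.
\end{equation}
The middle two imply $\|SA_p\|\le\Lambda$ and $\|A_p\|\le\Lambda$.

Define the thresholds
\[
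\varepsilon_p=\tfrac1{288}(72\Lambda)^{p-P},\qquad p=1,\dots,P.
\]
Write $z_t=x_t-y^*$. We say that $z_t$ \emph{passes level $p$} if $\|S_{p,t}A_pz_t\|\le\varepsilon_p/4$.

\begin{proposition}\label{prop:error}
For every $M$-bit algorithm that reads these data, and every round $t$,
\[
\Prob\bigl(z_t\text{ passes levels }2,\dots,P\ \text{ and }\ \|A_1z_t\|<\varepsilon_1\bigr)\le4Pq.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\|y^*\|\le1/2$, then moving to $y^*$ and staying there costs at most $(1+\alpha b^P)\|y^*\|\le1$, because $\|y^*-v_t\|\le\|y^*\|$.

We may assume that $x_t\in K_t$ always, as any other decision has infinite cost. Then $z_t$ passes every level. Fix $t<b^P$. The probe $S=S_{1,t+1}$ is independent of $A_1z_t$. By Proposition~\ref{prop:error} and \eqref{eq:good}, with probability at least $1-8Pq\ge1/2$ we have
\[
\|y^*\|\le\tfrac12,\qquad\|SA_1\|\le\Lambda,\qquad\|SA_1z_t\|\ge\varepsilon_1/2.
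\]
Since $SA_1z_{t+1}=0$, this forces $\|x_{t+1}-x_t\|\ge\varepsilon_1/(2\Lambda)=(72\Lambda)^{-P}/8$. Summing over $t$ and using \eqref{eq:params},
\[
\E\bigl[\Alg\cdot\mathbf 1\{\|y^*\|\le\tfrac12\}\bigr]\ge\frac{b^P}{32\,(648\sqrt{8Pb})^P}\ge\Bigl(\frac{cb}P\Bigr)^{P/2}
\]
for small enough $c$. Some realization with $\|y^*\|\le1/2$ is therefore an instance as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
For (a) and (b), take
\begin{equation}\label{eq:choice}
P=\Bigl\lceil\frac{2\log T}{\gamma\log d}\Bigr\rceil\le d^{o(1)}
\end{equation}
and $b=\lfloor T^{1/P}\rfloor\le d^{\gamma/2}$. If $P=1$ then $b=T$, and otherwise $T^{1/P}\ge d^{\gamma/4}$. So Theorem~\ref{thm:lower} applies for large $d$, with $\alpha=0$ or $\alpha=1/T$. Since $b^P\ge2^{-P}T$, it gives robustness at least $\sqrt T\,(c/(2P))^{P/2}$.

If $T\le d^{O(1)}$, then $P$ is bounded and this is $\Omega(\sqrt T)$, which matches Lemma~\ref{lem:warm}. In general, $P\ge2$ implies
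\[
\frac{P\log(2P/c)}{\log T}\le\frac{4\log(2P/c)}{\gamma\log d}=o(1),
\]
so the bound is $T^{1/2-o(1)}$.

For (c), take $P=\lceil a\log_2d\rceil+1$ and $b=\lceil4P/c\rceil$. With $M=\lfloor cd^2/(P^2b)\rfloor=\Omega(d^2/\log^3d)$ bits, the robustness at horizon $b^P$ is at least $2^P>d^a$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:error}}

Call vectors $u_1,\dots,u_j$ \emph{$h$-independent} if each $u_i$ is at distance at least $h$ from the span of $u_1,\dots,u_{i-1}$. The next lemma places no upper bound on their norms.

\begin{lemma}\label{lem:small}
Let $G\in\R^{(m/2)\times d}$ have independent $N(0,1/m)$ entries, and let $u_1,\dots,u_j$ be fixed $h$-independent vectors. Then
\[
\Prob\bigl(\|Gu_i\|<h/12\text{ for all }i\le j\bigr)\le2^{-mj}.
\]
\end{lemma}

\begin{proof}
The standard Gaussian density in $\R^a$ is at most $(2\pi)^{-a/2}$, and the unit ball has volume at most $(2\pi e/a)^{a/2}$. Hence, for $\xi\sim N(0,I_a)$, any $v\in\R^a$ and any $s>0$,
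\begin{equation}\label{eq:ball}
\Prob(\|\xi+v\|\le s\sqrt a)\le(2s)^a.
\end{equation}
Let $e_1,\dots,e_j$ be the Gram--Schmidt orthonormalization of $u_1,\dots,u_j$. The vectors $Ge_i$ are independent $N(0,I/m)$. Also, $Gu_i$ equals $h_iGe_i$, with $h_i\ge h$, plus a function of $Ge_1,\dots,Ge_{i-1}$. Condition on the latter vectors and apply \eqref{eq:ball} with $a=m/2$ and $s=\sqrt2/12$. The conditional probability that $\|Gu_i\|<h/12$ is at most $4^{-m/2}$. Multiplying over $i$ proves the lemma.
\end{proof}

Fix a round $t$ and write $z=z_t$.

\emph{The hidden half of $A_p$.} Fix $p\le P$, and let $\mathcal I$ be the level-$(p+1)$ period containing $t$. It contains $b$ level-$p$ probes, which have $bk=m/2$ rows in total. As a function of these probes, choose $O\in\R^{(m/2)\times m}$ with orthonormal rows that are orthogonal to all of theirs. Put $G=OA_p$.

Let $\mathcal R$ be the collection consisting of $\omega$, $y^*$, all probes of all levels, the matrices $A_{p'}$ with $p'\ne p$, and the products $S_{p,t'}A_p$ for $t'\in\mathcal I$. By rotation invariance of the columns of $A_p$:
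\begin{itemize}
\item $G$ has independent $N(0,1/m)$ entries and is independent of $\mathcal R$.
\end{itemize}
By construction:
\begin{itemize}
\item the data of every round in $\mathcal I$ are functions of $\mathcal R$;
\item $\|Gu\|\le\|A_pu\|$ for every $u$.
\end{itemize}

\begin{lemma}\label{lem:top}
$\Prob(\|A_Pz\|<\varepsilon_P)\le2q$.
\end{lemma}

\begin{proof}
Let $W$ be the span of the rows of $A_1,\dots,A_P$, so that $\dim W\le d/2$. Condition on all matrices, on $\omega$, and on the projection of $y^*$ onto $W$. This determines $x_t$, while the projection of $y^*$ onto $W^\perp$ is still Gaussian with variance $1/(16d)$ per coordinate. By \eqref{eq:ball} with $s=1/4$, we get $\Prob(\|z\|<1/24)\le2^{-d/2}\le q$.

Now take $p=P$ in the construction above. Then $\mathcal I$ is the whole horizon, so $z$ is a function of $\mathcal R$ and is independent of $G$. Lemma~\ref{lem:small} with $j=1$ and $h=1/24$ gives $\Prob(\|z\|\ge1/24,\ \|Gz\|<1/288)\le2^{-m}\le q$.
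\end{proof}

The next lemma is the only place where the memory bound is used.

\begin{lemma}\label{lem:step}
For $1\le p<P$,
\[
\Prob\bigl(\|A_{p+1}z\|\ge\varepsilon_{p+1},\ \ z\text{ passes level }p+1,\ \ \|A_pz\|<\varepsilon_p\bigr)\le4q.
\]
\end{lemma}

\begin{proof}
Take $\mathcal I$, $G$ and $\mathcal R$ as above. Write $B=A_{p+1}$, $S=S_{p+1,t}$, $\varepsilon=\varepsilon_{p+1}$ and $h=\varepsilon/(6\Lambda)$. Note that $\varepsilon_p=h/12$.

Let $\mathcal R'$ be $\mathcal R$ with the probe $S$ removed, and let $\sigma$ be the memory state just before $\mathcal I$ begins. Then
\[
z=\Phi(\sigma,\mathcal R',S)
\]
for a fixed measurable map $\Phi$. The state $\sigma$ may depend on $G$. However, $S$ is first used in $\mathcal I$, so $S$ is independent of $(\sigma,\mathcal R',G)$.

Call a matrix $S'$ \emph{successful} if $u=\Phi(\sigma,\mathcal R',S')$ satisfies
\[
\|Bu\|\ge\varepsilon,\qquad\|S'Bu\|\le\varepsilon/4,\qquad\|Gu\|<h/12.
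\]
Let $\pi$ be the probability that $S$ is successful, given $(\sigma,\mathcal R',G)$. It suffices to show that $\E\pi\le4q$.

Draw $r$ copies $S_1,\dots,S_r$ of $S$, independent of each other and of everything else. Put $u_i=\Phi(\sigma,\mathcal R',S_i)$. Let $\mathcal E$ be the event that $u_1,\dots,u_r$ are $h$-independent and $\|Gu_i\|<h/12$ for all $i$. We bound $\Prob(\mathcal E)$ from both sides.

\emph{Upper bound.} For each fixed string $\sigma'\in\{0,1\}^M$, the vectors $\Phi(\sigma',\mathcal R',S_i)$, $i\le r$, are jointly independent of $G$. By Lemma~\ref{lem:small}, a union bound over $\sigma'$, and \eqref{eq:params},
\begin{equation}\label{eq:up}
\Prob(\mathcal E)\le2^M2^{-mr}\le2^{-mr/2}.
\end{equation}

\emph{Lower bound.} Let $\mathcal B$ be the event $\|B\|\le3\sqrt{d/m}$, which is determined by $\mathcal R'$. Condition on a value of $(\sigma,\mathcal R',G)$ in $\mathcal B$, and on $S_1,\dots,S_{i-1}$. This fixes $U=\operatorname{span}(u_1,\dots,u_{i-1})$, and $\dim BU<r$. By \eqref{eq:good}, with probability at least $\pi-2q$ the matrix $S_i$ is successful and satisfies
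\[
\|S_iB\|\le\Lambda,\qquad\|S_iv\|\ge\tfrac12\|v\|\ \text{ for all }v\in BU.
\]
Suppose this happens. Write $u_i=u+e$ with $u\in U$ and $e\perp U$. Then
\[
\tfrac12\|Bu\|\le\|S_iBu\|\le\|S_iBu_i\|+\|S_iBe\|\le\varepsilon/4+\Lambda\|e\|,
\]
and therefore
\[
\varepsilon\le\|Bu_i\|\le\|Bu\|+\Lambda\|e\|\le\varepsilon/2+3\Lambda\|e\|.
\]
Thus $\operatorname{dist}(u_i,U)=\|e\|\ge h$. Applying this for $i=1,\dots,r$ in turn gives
\begin{equation}\label{eq:low}
\Prob(\mathcal E)\ge\E\bigl[\mathbf 1_{\mathcal B}\,(\pi-2q)_+^r\bigr].
\end{equation}

By Jensen's inequality, \eqref{eq:up} and \eqref{eq:low} imply $\E[\mathbf 1_{\mathcal B}(\pi-2q)_+]\le2^{-m/2}\le q$. Since $\mathcal B$ fails with probability at most $q$, we conclude that $\E\pi\le4q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
The events in Lemmas~\ref{lem:top} and~\ref{lem:step} have total probability at most $4Pq$. Suppose that none occurs and that $z$ passes levels $2,\dots,P$. Downward induction then gives $\|A_pz\|\ge\varepsilon_p$ for $p=P,P-1,\dots,1$.
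\end{proof}

\section{Proof of Proposition~\ref{prop:combine}}\label{app:combine}

Let $r_t$ be the decisions of the robust algorithm, with $r_0=\tilde x_0=0$. Put $\theta=\delta/8$ and $\kappa=\theta/(3T^2)$. Store $\tilde x_{t-1}$ and $r_{t-1}$ to within distance $\kappa$. From these, compute positive multiples $a_t,b_t$ of $\kappa$ that overestimate, by at most $3\kappa$, the round-$t$ costs of the predictions and of the robust algorithm. Keep their running sums $\mathsf A_t$ and $\mathsf B_t$. Play
\[
x_t=(1-\lambda_t)\tilde x_t+\lambda_tr_t,\qquad\lambda_t=\min\bigl\{1,\ \theta\bigl(\ln(\theta\mathsf A_t/\mathsf B_t)\bigr)_+\bigr\},\qquad\lambda_0=0.
\]
On a $T$-bounded instance $\mathsf B_t\le\zeta T+1$. Once $\mathsf A_t$ exceeds $e^{1/\theta}(\zeta T+1)/\theta$, the weight $\lambda_t$ stays at $1$ and we can stop tracking the predictions. This gives the memory bound.

Let $D_t=\|\tilde x_t-r_t\|\le\mathsf A_t+\mathsf B_t$, and let $\Alg(t)$ be the cost in round $t$. While $\mathsf A_t<\infty$, convexity gives $\Alg(t)\le(1-\lambda_t)a_t+\lambda_tb_t+|\lambda_t-\lambda_{t-1}|D_{t-1}$. Since $D_t-D_{t-1}\le a_t+b_t$,
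\[
\Alg(t)+\lambda_tD_t-\lambda_{t-1}D_{t-1}\le a_t+2\lambda_tb_t+2(\lambda_t-\lambda_{t-1})_+D_{t-1}.
\]
With $H=\max\{\mathsf A_{t-1},\mathsf B_t/\theta\}$ we have $D_{t-1}\le2H$ and $(\lambda_t-\lambda_{t-1})_+\le\theta(\ln(\mathsf A_t/H))_+\le\theta a_t/H$. Also $\sum_{t\le s}\lambda_tb_t\le\theta\mathsf A_s$, because $\lambda_t>0$ implies $\mathsf B_t\le\theta\mathsf A_t$. Hence, for every $s$,
\[
\sum_{t\le s}\Alg(t)\le(1+6\theta)\mathsf A_s.
\]
In particular $\Alg\le(1+6\theta)(\Adv+\theta/T)$, which gives $(1+\delta)$-consistency.

For robustness, let $\mathsf B$ be the final value of $\mathsf B_t$, and let $s$ be the last time with $\lambda_s<1$. Then $\mathsf A_s\le e^{1/\theta}\mathsf B/\theta$. The cost after time $s$ is at most $D_s+\mathsf B-\mathsf B_s\le\mathsf A_s+\mathsf B$. So $\Alg\le3\mathsf A_s+\mathsf B\le2^{O(1/\delta)}\zeta\max\{\Opt,1/T\}$.\qed

\section{Proofs of Theorem~\ref{thm:feas} and Corollary~\ref{cor:half}}\label{app:feas}

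\begin{proof}[Proof of Theorem~\ref{thm:feas}]
We allow queries anywhere in $\R^d$. Use the distribution of Appendix~\ref{app:lower}, with $P$ as in \eqref{eq:choice} and $b=\lceil T^{1/P}\rceil$. Let $Q$ be the closed ball with center $y^*$ and radius
\[
\rho=\frac{\varepsilon_1}{4\Lambda}=\frac{(72\Lambda)^{-P}}{16}.
\]
Since $\Lambda=\Theta(\sqrt{Pb})$, the calculation in the proof of Corollary~\ref{cor:lower} gives $\rho=T^{-1/2-o(1)}$.

Let $x_t$ be the $t$th query and $z_t=x_t-y^*$. If $z_t$ fails some level, let $p$ be the least such level and put $H=S_{p,t}A_p$. The oracle returns $g=H^\top Hz_t$. If $z_t$ passes every level, or if $t>T$, the oracle \emph{falls back}: it reports success if $x_t\in Q$ and returns $z_t$ otherwise.

Suppose that $\|y^*\|\le1/2$ and $\|S_{p,t}A_p\|\le\Lambda$ for all $p$ and all $t\le T$. Then $Q$ lies in the unit ball. The oracle is also valid, because $\|Hz_t\|>\varepsilon_1/4=\Lambda\rho$, and so for $x'\in Q$,
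\[
\ip{g}{x'-x_t}=\ip{Hz_t}{H(x'-y^*)}-\|Hz_t\|^2\le\|Hz_t\|\,(\Lambda\rho-\|Hz_t\|)<0.
\]

Both the test for failing a level and the vector $g$ can be computed from $x_t$ and the data of round $t$. Replace every fallback answer by $0$. The resulting process is an $M$-bit algorithm in the sense of Proposition~\ref{prop:error}, with $M=\lfloor d^{2-\gamma}\rfloor$. Its queries agree with the true ones up to and including the first fallback.

In this process $A_1z_t$ is independent of $S_{1,t}$, since the query precedes the answer. By Proposition~\ref{prop:error} and \eqref{eq:good}, $z_t$ passes every level with probability at most $4Pq+q$. By a union bound, with probability at least $1-8PTq$ the instance is valid and no fallback occurs in $T$ queries. In that case all $T$ queries miss $Q$.

Finally, $r\ge d^{1-\gamma/2-o(1)}$, so $8PTq\to0$. Averaging over the instance completes the proof.
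\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Take $\rho$ from Theorem~\ref{thm:feas} with $\gamma/2$ in place of $\gamma$. Given a deterministic $d^{2-\gamma}$-bit player, we build a feasibility algorithm. It stores the player's state and a grid point $\hat x$ within $\rho/2$ of the player's last decision, and it queries $\hat x$. On the answer $g$, it gives the player the prediction $0$ and the halfspace
\[
\{y:\ip{g}{y-\hat x}\le-\rho\|g\|\}.
\]
If the player ever moves farther than $T$ from the origin, the simulation stops and all later queries are $0$. The total memory is $d^{2-\gamma}+O(d\log(dT))\le d^{2-\gamma/2}$.

By the preceding proof, there is an instance with $\|y^*\|\le1/2$ on which the first $T$ queries miss $Q$. Each halfspace contains $y^*$, because $y^*+\rho g/\|g\|\in Q$. Hence $\Opt\le1/2$. Each halfspace is also at distance at least $\rho/2$ from the player's previous decision. So the player pays at least $\min\{T,\rho T/2\}=T^{1/2-o(1)}$.
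\end{proof}

\end{document}
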